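\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[text={6in,9in},centering]{geometry}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\top}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\nor}[1]{\|{#1}\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{\mathsf{var}}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{center}
{\bf\LARGE Saturation and Contraction:\\[1mm] A Network-Independent Rate of Learning for\\[1mm] Diffusively Coupled Noisy Circuits}\\[4mm]
Claude. Autonomous unpublished manuscript
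\end{center}

\begin{abstract}
A learning rule that saturates has no uniform restoring rate, so contraction theory assigns a network of such learners the rate zero. We show that there is a positive rate which holds for all networks at once. Consider copies of $dX=-f(X)dt+\sigma dB$, where $f$ is $C^1$, Lipschitz and nondecreasing, with positive slope at its zero. Couple them diffusively through nonnegative weights which may be directed, time-varying and of any strength, but which do not depend on the state. After a delay set by the initial error, every circuit forgets the initial condition exponentially in mean square, at a rate at least a universal constant times $\inf(f'+f^2/\sigma^2)$. For sigmoidal $f$ this is within a universal factor of the relaxation rate of one isolated circuit. A network-independent rate also exists for heterogeneous vector-valued circuits with bounded drifts, bounded targets and Jacobians that are uniformly definite on bounded sets. For identical scalar circuits with independent noises we then estimate the steady-state variance of any weighted average through the time that two random walks on the network spend together. On balanced networks we also prove a Poincar\'e inequality whose constant is independent of the network, with no assumption of reversibility or log-concavity.
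\end{abstract}

\section{Introduction}
Neural hardware is noisy~\citep{Faisal}, and its signals have limited range. A standard proposal for coping with the first defect is to run many copies of a computation, couple them so that they stay close, and read out their average~\citep{Tabareau}. \citet{BS} examined this proposal for a learning rule that has the second defect as well: gradient descent in which the gradient passes through a hyperbolic tangent. They bounded the spread of the copies about their mean in terms of the Laplacian spectrum.

A small spread says only that the copies agree. It does not say how soon they reach the right answer, or how far from it they remain. Bouvrie and Slotine identified the obstacle. In the tails of the nonlinearity the Jacobian is arbitrarily close to zero, and diffusive coupling does not act on a common displacement. They therefore gave no rate of convergence for the mean, and their upper bound on the learning error contains the error of the mean as an unestimated term.

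For one circuit the obstacle is mild, because the circuit keeps returning to the region where its response is steep. For a network it is serious. In a large network some circuits will typically be saturated at any given moment, and a perturbation can travel from one such circuit to another. A circuit can also be held in saturation by its neighbors. Strong coupling cannot be treated as a perturbation, and directed or changing connections leave no formula for the steady state. It is thus conceivable that some wirings trap errors for a time that grows with the size of the network.

We prove that no wiring does so, provided that the weights are nonnegative and do not react to the state. For a scalar nondecreasing rule $f$, the classical contraction rate $\inf f'$ can be replaced, up to a universal factor, by $\inf(f'+f^2/\sigma^2)$. The size, topology, strength and time dependence of the coupling do not enter, and neither do correlations between the noise sources. With independent noises the rate leads to two-sided estimates of the learning error. When each circuit's total incoming and outgoing weights are equal, it also leads to a dimension-free Poincar\'e inequality for a steady state that may be far from equilibrium.

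Section~\ref{sec:setup} sets up the model and defines the new rate. Section~\ref{sec:theorems} states and interprets the results, and Section~\ref{sec:discussion} relates them to earlier work and describes their limits. Section~\ref{sec:examples} tests them on solvable cases. All proofs are collected in Section~\ref{sec:proofs}.

\section{Saturated Learning as a Stochastic Network Model}\label{sec:setup}
\subsection{Problem Setup}
Suppose that a slope $w$ is fitted by least squares to examples with input vector $\mathbf{x}$, and let $w^*$ be the solution. In the model of \citet{BS}, the error $X=w-w^*$ of one circuit has drift $-\tanh(\gamma X)$, where $\gamma=\nor{\mathbf{x}}^2$. We call this the {\em tanh rule}. More generally we allow any rule $f$ such that
\begin{equation}\label{eqn:assume}
f\in C^1(\bbR),\qquad f(0)=0,\qquad 0\le f'\le\gamma<\infty,\qquad f'(0)>0 .
\end{equation}
The errors of $n$ coupled circuits obey
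\begin{equation}\label{eqn:sys}
dX_i=-f(X_i)\,dt+\sum_{j=1}^nW_{ij}(t)(X_j-X_i)\,dt+\sigma\,dB_i,\qquad i=1,\ldots,n,
\end{equation}
with $\sigma>0$. Each $B_i$ is a standard Brownian motion with respect to a common filtration $(\cF_t)_{t\in\bbR}$, and solutions are adapted to it. The $B_i$ may be correlated in any way unless we say that the noises are independent.

\subsection{Networks and Random Walks}
By a {\em network} we mean any family of deterministic, piecewise continuous, locally bounded weights $W_{ij}:\bbR\to[0,\infty)$. Symmetry and connectedness are not required. The network is {\em balanced} if $\sum_jW_{ij}(t)=\sum_jW_{ji}(t)$ for all $i$ and $t$. Undirected graphs and one-way rings with equal weights are balanced, while feedforward hierarchies are not.

Let $L=\diag(W\one)-W$, and let $P(t,s)$ solve $\partial_tP=-L(t)P$ with $P(s,s)=I$. Then $P(t,s)$ is a stochastic matrix, and it is doubly stochastic if the network is balanced. Its $i$-th row is the law of a random walk that starts from circuit $i$ at time $t$ and follows incoming connections backward to time $s$.

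\subsection{Contraction Without a Uniform Bound}
Contraction theory~\citep{Lohmiller} and its stochastic version~\citep{Pham} require a uniformly negative definite Jacobian. For~\eqref{eqn:sys} they give the rate $\inf f'$, which is zero whenever $f$ is bounded. Yet where a sigmoid is flat it is also large, so a circuit that is not contracting is being pushed toward the region where it will. The following quantity accounts for both effects.

\begin{definition}[Effective contraction rate]
The effective rate of the rule $f$ at noise level $\sigma$, and the associated error scale, are
\[
\lambda=\inf_{x\in\bbR}\Bigl(f'(x)+\frac{f(x)^2}{\sigma^2}\Bigr),\qquad \ell=\frac{\sigma}{\sqrt\lambda}.
\]
\end{definition}

Under~\eqref{eqn:assume} we have $0<\lambda\le\gamma$, since $f'$ is bounded below near the origin and $|f|$ is bounded below elsewhere. For the tanh rule $f'=\gamma(1-f^2)$, and therefore $\lambda=\min(\gamma,\sigma^{-2})$.

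\section{Controlling Speed and Uncertainty in Learning}\label{sec:theorems}
\subsection{Preliminaries}
Since the noise is additive, $X(t)$ is a $C^1$ function of $X(s)$ for each noise path. Its Jacobian $J(t,s)$ solves
\begin{equation}\label{eqn:J}
\partial_tJ=-\bigl(L(t)+\diag f'(X(t))\bigr)J,\qquad J(s,s)=I .
\end{equation}
The off-diagonal coefficients are nonnegative, so the comparison principle gives, entrywise,
\begin{equation}\label{eqn:sandwich}
e^{-\gamma(t-s)}P(t,s)\le J(t,s)\le P(t,s).
\end{equation}
We call $v_i(t,s)=\sum_jJ_{ij}(t,s)\in[0,1]$ the {\em memory} of circuit $i$. It is the largest first-order response of that circuit at time $t$ to a displacement of all circuits at time $s$, each by at most one unit. We write $|\cdot|$ for the Euclidean norm and $\nor{Z}_p=(\bbE|Z|^p)^{1/p}$.

\subsection{Rate Estimates}
Our main result is that memory decays at the effective rate on every network.

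\begin{theorem}[Every network forgets at the effective rate]\label{thm:main}
Assume~\eqref{eqn:assume}. On any network, let $X$ solve~\eqref{eqn:sys} with $\bbE\cosh(X_j(s)/\ell)\le M$ for all $j$. Then for all $i$ and $t\ge s$,
\begin{equation}\label{eqn:main}
\bbE\,v_i(t,s)^3\le 3M\,e^{-\lambda(t-s)/100}.
\end{equation}
If $Y$ is a second solution, driven by the same noise and satisfying the same initial bound, then
\begin{equation}\label{eqn:pair}
\bbE|X_i(t)-Y_i(t)|^2\le(3M)^{1/3}e^{-\lambda(t-s)/300}\max_j\nor{X_j(s)-Y_j(s)}_3^2 .
\end{equation}
Both bounds remain true if circuit $j$ has its own noise amplitude $\sigma_j\in[0,\sigma]$.
\end{theorem}

For the tanh rule, the last sentence lets us raise $\sigma^2$ to $\max(\sigma^2,1/\gamma)$ in the definition of $\ell$ without changing $\lambda$. Initial errors of size at most $R$ then give
\[
\bbE\,v_i(t,0)^3\le 3\exp\bigl[-\min(\gamma,\sigma^{-2})\,(t/100-R)\bigr].
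\]
A delay proportional to $R$ is unavoidable, because the saturated drift has speed at most one.

Theorem~\ref{thm:main} also provides a steady state. Let $X^{(s)}$ start from zero at time $s$. As $s\to-\infty$, $X^{(s)}(t)$ converges in $L^2$ to a solution $X^*(t)$ with $\bbE\cosh(X^*_j(t)/\ell)\le2$. For constant weights and independent noises its law is the unique stationary distribution.

The next result shows that the rate has the right order for sigmoids, and that the condition on $f'(0)$ is necessary. We call $f$ {\em sigmoidal} if $f'$ is nondecreasing up to some point and nonincreasing after it.

\begin{theorem}[Sharpness]\label{thm:sharp}
(a) If $f$ is sigmoidal and satisfies~\eqref{eqn:assume}, the spectral gap of one isolated circuit is at most $150\lambda$. For that circuit and $\rho>150\lambda$, the bound $\bbE\,v_1(t,0)=\mathcal{O}(e^{-\rho t})$ cannot hold locally uniformly in the initial state.

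(b) Suppose that~\eqref{eqn:assume} holds except that $f'(0)=0$. Take $W_{ij}=1$, independent noises and $X(0)=0$. Then $\bbE\,v_i(t,0)\to1$ as $n\to\infty$, for every $t$.
\end{theorem}

Thus no network of identical sigmoidal learners forgets more slowly than a single learner by more than a universal factor.

If we give up the explicit rate, the circuits need not be scalar, identical or autonomous. Let $X_i\in\bbR^d$. In~\eqref{eqn:sys}, replace $f(X_i)$ by $f_i(t,X_i)$ and $\sigma\,dB_i$ by $\Sigma\,dB_i$, where $\Sigma$ is a fixed matrix and each $B_i$ is a standard $d$-dimensional Brownian motion. We take $f_i$ and $\nabla_xf_i$ to be bounded, and jointly continuous except at a discrete set of times.

\begin{theorem}[Uniformity is needed only on bounded sets]\label{thm:general}
Suppose that for all $i$ and $t$ we have $|f_i(t,\cdot)|\le A$, that $f_i(t,\cdot)$ has a zero of norm at most $R$, and that
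\[
\scal{\xi}{\nabla_xf_i(t,x)\xi}\ge k(|x|)\,|\xi|^2\qquad\text{for all }x,\xi\in\bbR^d,
\]
where $k$ is positive, continuous and nonincreasing. There are $c,C,\theta>0$, depending only on $k,A,R$ and the Frobenius norm $\nor{\Sigma}_F$, with the following property. On any network, two solutions with the same noise and with $\bbE e^{\theta|X_j(s)|},\ \bbE e^{\theta|Y_j(s)|}\le M$ for all $j$ satisfy
\[
\bbE|X_i(t)-Y_i(t)|^2\le CM^{1/3}e^{-c(t-s)}\max_j\nor{X_j(s)-Y_j(s)}_3^2 .
\]
\end{theorem}

The function $k$ may tend to zero arbitrarily fast. An example is multivariate regression with drift $-\tanh(H(w-w_i^*(t)))$, where $H$ is positive definite, $\tanh$ acts elementwise and the targets $w^*_i(t)$ are bounded. The hypotheses hold in the coordinates $H^{1/2}w$. The circuits may therefore disagree about the target, and the targets may move before transients have died out.

\subsection{Uncertainty Estimates}
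We return to~\eqref{eqn:assume} and~\eqref{eqn:sys}. A decision is based on a readout $\scal{a}{X^*(t)}$, where $a$ is a probability vector. Start two independent backward walks from $a$ at time $t$. The probability that they occupy the same circuit at lag $r$ is
\[
\cC(r)=|P(t,t-r)^{\tr}a|^2 ,
\]
so $\int_0^T\cC$ is the expected time they spend together up to lag $T$.

\begin{theorem}[Error of a readout]\label{thm:error}
Let the noises be independent, and put $V=\var\scal{a}{X^*(t)}$.

(a) On any network,
\[
\sigma^2\int_0^\infty e^{-2\gamma r}\cC(r)\,dr\le V\le\sigma^2\int_0^\infty\min\bigl\{\cC(r),\,2e^{-\lambda r/300}\bigr\}\,dr .
\]

(b) On a balanced network,
\[
e^{-2}\sigma^2\int_0^{1/\gamma}\cC(r)\,dr\le V\le601\,\sigma^2\int_0^{1/\lambda}\cC(r)\,dr .
\]

(c) On any network the readout has mean zero if $f$ is odd. If $f\in C^2$, its mean is at most $\lambda^{-1}\sup|f''|\,\sup_{j,\,s\le t}\var X_j^*(s)$ in absolute value.
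\end{theorem}

By (a), for fixed $f$ and $\sigma$, the variance tends to zero along a sequence of networks and readouts if and only if $\int_0^T\cC\to0$ for every $T$. Redundancy achieves this by keeping the two walks apart. By (c), small fluctuations of the individual circuits, which is what synchronization provides, also remove the bias of an asymmetric rule.

For the tanh rule with $\sigma^2\gamma\le1$ we have $\lambda=\gamma$, and (b) determines the mean squared error of every readout on every balanced network up to a universal factor. For uniform weights on a balanced network $\cC\equiv1/n$, which gives the term left unestimated by \citet{BS}.

\begin{corollary}[Error of the center of mass]\label{cor:mean}
For the tanh rule with independent noises, on any balanced network, the steady-state average $\bar w$ satisfies
\[
\frac{\sigma^2}{2\gamma n}\le\bbE(\bar w-w^*)^2\le\frac{601\,\sigma^2}{n}\max\Bigl(\frac1\gamma,\sigma^2\Bigr).
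\]
\end{corollary}

Nonlinear readouts can be controlled as well. Let $\Pi=\sup_{j,\,s\le t}\sum_iP_{ij}(t,s)$ be the largest total influence of one circuit. On a balanced network $\Pi=1$.

\begin{theorem}[A Poincar\'e inequality out of equilibrium]\label{thm:poincare}
Let the noises be independent. For every $F\in C^1(\bbR^n)$ with bounded gradient,
\[
\var F(X^*(t))\le1200\,\Pi\,\frac{\sigma^2}{\lambda}\,\bbE|\nabla F(X^*(t))|^2 .
\]
If the network is constant and balanced, with stationary law $\mu$ and transition semigroup $\mathbf{S}_t$, then $\var_\mu(\mathbf{S}_tF)\le e^{-\lambda t/1200}\var_\mu F$ for all $F\in L^2(\mu)$.
\end{theorem}

Finally, for symmetric saturation the comparison of accuracy with an isolated circuit loses no constant at all. Let $S_t$ be the transition semigroup of one isolated circuit and $\mu_1$ its stationary law.

\begin{theorem}[No circuit is less accurate than an isolated one]\label{thm:dom}
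Suppose in addition that $f$ is odd and concave on $[0,\infty)$. Then on any network, for every even convex $\phi$ and deterministic $X(s)=x$,
\[
\bbE\,\phi(X_i(t))\le\sum_jP_{ij}(t,s)\,S_{t-s}\phi(x_j),\qquad\text{and}\qquad\bbE\,\phi(X^*_i(t))\le\int\phi\,d\mu_1 .
\]
\end{theorem}

\section{Discussion}\label{sec:discussion}
In this model the guarantee on the speed of learning comes from the single circuit, and the wiring decides how much accuracy is gained. Connections can be added, removed or made one-way without endangering the guarantee. Nor does the network have to synchronize globally. On a balanced network it is enough that the influence on a readout spreads over many circuits well within the time $1/\lambda$.

\subsection{Relation to Earlier Work}
The synchronization estimates of \citet{Tabareau}, \citet{BS} and \citet{Boffi} obtain contraction transverse to the synchronized state from the coupling. Theorem~\ref{thm:main} includes the remaining direction and needs no lower bound on the coupling. Without noise, weakly contracting systems with a locally contracting equilibrium converge first linearly and then exponentially~\citep{Centorrino}. With noise, reflection coupling gives dimension-free rates for sufficiently weak interactions~\citep{Eberle}, and degenerate convexity has been treated for mean-field equations~\citep{Bolley}. We know of no earlier rate for saturating circuits that is uniform over directed, time-varying couplings of arbitrary strength.

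Constant symmetric weights are special, because with independent noises the steady state is then an explicit log-concave measure. For a class of such measures that includes the tanh rule, \citet{BK} bounded the Poincar\'e constant up to logarithmic factors in $n$, using the correlation inequality of \citet{ENT}. The recent solution of the Kannan--Lov\'asz--Simonovits conjecture (see \citealp{BKL}, which builds on work of Song and Zhang) reduces this constant to a covariance bound. In that special case Theorem~\ref{thm:poincare}, up to its constant, and the stationary part of Theorem~\ref{thm:dom} follow from these works. Their methods rely on the form of the equilibrium density, which is unavailable for general directed or time-varying networks. Noise in {\em linear} directed networks was analyzed by \citet{Masuda} and \citet{Young}, and our collision integral is closely related to the effective number of neighbors of \citet{Vogels}.

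Several of our tools are borrowed. Reading~\eqref{eqn:J} as a killed random walk is in the tradition of \citet{HS}, and \citet{Dario} used fluctuations of a Langevin dynamics to overcome degenerate convexity in interface models. For one circuit, $\lambda$ is a multiple of the Bakry--\'Emery curvature with effective dimension $-1$~\citep{Ohta}. The weighted sum in Lemma~\ref{lem:iterate} follows \citet{HM}, and the proof of Theorem~\ref{thm:dom} propagates convexity along an Euler scheme as in \citet{Pages}. The two steps particular to the present problem are a Lyapunov function that is jointly convex in a circuit's state and its memory, and an iteration that never takes a maximum over circuits inside an expectation.

\subsection{Limitations and Open Questions}
The weights cannot be allowed to depend freely on the state. Take two tanh circuits with independent noises, and let whichever is lower follow the other with weight $\kappa$. Their difference $D$ stays within $2/\kappa$ of an Ornstein--Uhlenbeck process with stationary variance $\sigma^2/\kappa$. Their sum has drift at least $\kappa|D|-2$, whose long-run average is at least $\sigma\sqrt{2\kappa/\pi}-4$. For large $\kappa$ the pair runs off to infinity.

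We have not treated inhibitory weights or delays. On unbalanced networks the two bounds in Theorem~\ref{thm:error}(a) need not have the same order. The numerical constants are not optimized, and we do not know whether a directed network of tanh circuits can ever have a strictly smaller rate of forgetting than an isolated circuit.

\section{Examples}\label{sec:examples}
We compare the estimates with direct calculations for the tanh rule with independent noises.

An isolated circuit is exactly solvable~\citep{Wong}. Its spectral gap is $\gamma-\sigma^2\gamma^2/2$ if $\sigma^2\gamma<1$, with eigenfunction $\sinh\gamma x$, and $1/(2\sigma^2)$ otherwise. The gap always lies between $\lambda/2$ and $\lambda$.

The stationary density is proportional to $\cosh(\gamma x)^{-2z}$ with $z=1/(\sigma^2\gamma)$. Its variance is $(2\gamma^2)^{-1}\sum_{m\ge0}(z+m)^{-2}\ge\sigma^2/(2\lambda)$, so uncoupled circuits attain the order of the upper bound in Corollary~\ref{cor:mean}. Infinitely strong all-to-all coupling replaces $z$ by $nz$, and attains the lower bound asymptotically as $n\to\infty$.

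Table~\ref{tab:ex} applies Theorem~\ref{thm:error}(b) to a single circuit. On a ring the difference of the two walks is a simple random walk, so $\cC(r)$ has order $1/n+(1+\kappa r)^{-1/2}$. In the last row $n=2^m$ circuits sit on a hypercube, and only the edges in one coordinate direction are active. The direction changes cyclically every $1/\kappa$ time units. A coordinate that has been active $j$ times contributes a factor $(1+e^{-4j})/2$ to $\cC$. For $m\ge2$ this network is disconnected at every instant, so its instantaneous Fiedler eigenvalue carries no information.

\begin{table}[ht]
\centering
\begin{tabular}{l|c}
Network (each active edge has weight $\kappa$) & Order of $\bbE(X_i^*)^2/\sigma^2$\\ \hline\hline
Uncoupled & $1/\gamma$\\
All-to-all & $1/(\gamma n)$\\
Ring, one-way or two-way & $1/(\gamma n)+1/\sqrt{\gamma\kappa}$\\
One partner at a time on a hypercube & $1/(\gamma n)+1/\kappa$
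\end{tabular}
\caption{{\em Steady-state error of one circuit up to universal factors, for $\sigma^2\gamma\le1$ and $\kappa\ge\gamma$.}}
\label{tab:ex}
\end{table}

\section{Proofs}\label{sec:proofs}
We begin with two lemmas that serve both Theorem~\ref{thm:main} and Theorem~\ref{thm:general}. Put $q(x)=f'(x)$ in the scalar setting and $q(x)=k(|x|)$ in the vector setting. Define $J$ by~\eqref{eqn:J} with $q$ in place of $f'$, and let $v=J\one$. In both settings $0\le J\le P$. The generator of an {\em uncoupled} circuit together with its memory is
\[
\cG\Psi(x,v)=\tfrac12\sigma_j^2\,\partial_x^2\Psi-f(x)\,\partial_x\Psi-q(x)\,v\,\partial_v\Psi .
\]
In the vector setting the first two terms become $\frac12\operatorname{tr}(\Sigma\Sigma^{\tr}\nabla_x^2\Psi)-\scal{f_j(t,x)}{\nabla_x\Psi}$. Inequalities involving $\cG$ are meant for all $j$ and $t$.

The first lemma says that coupling cannot spoil a convex Lyapunov function.

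\begin{lemma}\label{lem:jensen}
Let $\Psi\ge0$ be $C^2$ and convex on $\bbR^d\times[0,1]$, and suppose that $\cG\Psi\le-\nu\Psi+g(x)$ with $g\ge0$. Write $Z_j(r)=(X_j(r),v_j(r,s))$. Then
\[
\bbE[\Psi(Z_i(t))\,|\,\cF_s]\le e^{-\nu(t-s)}\sum_jP_{ij}(t,s)\Psi(Z_j(s))+\int_s^te^{-\nu(t-r)}\sum_jP_{ij}(t,r)\,\bbE[g(X_j(r))\,|\,\cF_s]\,dr .
\]
\end{lemma}
\begin{proof}
The coupling acts on both components of $Z_j$ through the same term $\sum_lW_{jl}(Z_l-Z_j)$. Apply It\^o's formula in $r$ to $e^{\nu r}\sum_jP_{ij}(t,r)\Psi(Z_j(r))$, using $\partial_rP(t,r)=P(t,r)L(r)$. The terms that contain $W$ add up to
\[
-e^{\nu r}\sum_{j,l}P_{ij}(t,r)W_{jl}(r)\bigl[\Psi(Z_l)-\Psi(Z_j)-\scal{\nabla\Psi(Z_j)}{Z_l-Z_j}\bigr],
\]
which is nonpositive by convexity. The remaining drift is at most $e^{\nu r}\sum_jP_{ij}(t,r)g(X_j)$. Each summand involves only one circuit, so correlations between the noises do not appear. Localize the martingale term and apply Fatou's lemma.
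\end{proof}

The second lemma turns a loss of memory over one time block into exponential decay.

\begin{lemma}\label{lem:iterate}
Let $\Phi\ge0$ be a function on $\bbR^d$, let $T>0$, and write $\Phi_i^s=\sum_jP_{ij}(s+T,s)\Phi(X_j(s))$. Suppose that for all $i$ and $s$,
\begin{equation}\label{eqn:block}
\bbE[v_i(s+T,s)^2\,|\,\cF_s]\le\alpha+\eta\,\Phi_i^s,\qquad
\bbE[\Phi(X_i(s+T))\,|\,\cF_s]\le K+\eta\,\Phi_i^s ,
\end{equation}
where $\alpha,\eta,K\ge0$. Suppose also that $\alpha+\beta K\le\frac12$ and $\eta(1+\beta)\le\beta/2$ for some $\beta>0$. If $\bbE\,\Phi(X_j(s))\le M$ for all $j$, then
\[
\bbE\,v_i(t,s)^3\le(1+\beta M)\,2^{-\lfloor(t-s)/T\rfloor}.
\]
\end{lemma}
\begin{proof}
Let $t_l=s+lT$, $J_l=J(t_l,t_{l-1})$, $P_l=P(t_l,t_{l-1})$ and $\Theta_{l,i}=(J_l\one)_i\in[0,1]$. For a nonnegative vector $u$, H\"older's inequality and $J_l\le P_l$ give
\[
(J_lu)_i^3\le\Theta_{l,i}^2\sum_j(P_l)_{ij}u_j^3 .
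\]
Apply this repeatedly to $v(t_m,s)=J_m\cdots J_1\one$. With $i_m=i$, we obtain
\[
v_i(t_m,s)^3\le\sum_{i_1,\ldots,i_{m-1}}\ \prod_{l=2}^m(P_l)_{i_li_{l-1}}\ \prod_{l=1}^m\Theta_{l,i_l}^2 .
\]
The first product is deterministic, and its values sum to one. It therefore suffices to bound the expectation of the second product for a fixed sequence $i_1,\ldots,i_m$. Set $Q_0=1$ and
\[
Q_l=Q_{l-1}\Theta_{l,i_l}^2,\qquad a_l=\bbE Q_l,\qquad b_l=\max_j\bbE\bigl[Q_l\,\Phi(X_j(t_l))\bigr].
\]
Conditioning on $\cF_{t_{l-1}}$, and using~\eqref{eqn:block} and $Q_l\le Q_{l-1}$, gives
\[
a_l\le\alpha a_{l-1}+\eta b_{l-1},\qquad b_l\le Ka_{l-1}+\eta b_{l-1}.
\]
Hence $a_l+\beta b_l\le\frac12(a_{l-1}+\beta b_{l-1})$, and $a_m\le(1+\beta M)2^{-m}$. For $t_m\le t<t_{m+1}$, use $v(t,s)\le P(t,t_m)v(t_m,s)$ and Jensen's inequality.
\end{proof}

\subsection{The Effective Rate: Proof of Theorem~\ref{thm:main}}
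Replace $X(t)$ by $X(t/\lambda)/\ell$. This changes $f$ into $f(\ell\,\cdot)/(\lambda\ell)$ and the network into another network. We may thus assume that
\begin{equation}\label{eqn:normal}
\lambda=\sigma=\ell=1,\qquad f'+f^2\ge1,\qquad \sigma_j\le1 .
\end{equation}

\noindent{\bf Confinement:}
The function $h=f-\tanh$ satisfies $h(0)=0$ and $h'+(f+\tanh)h\ge0$. Multiplying by an integrating factor shows that $xh(x)\ge0$, that is,
\begin{equation}\label{eqn:riccati}
|f(x)|\ge\tanh|x| .
\end{equation}
For $\Phi(x)=\cosh x$ it follows that
\begin{equation}\label{eqn:cosh}
\cG\Phi\le\tfrac12\cosh x-\tanh x\sinh x=-\tfrac12\cosh x+\sech x\le-\tfrac12\Phi+1 .
\end{equation}
Lemma~\ref{lem:jensen} now gives
\begin{equation}\label{eqn:confine}
\bbE[\Phi(X_i(t))\,|\,\cF_s]\le e^{-(t-s)/2}\sum_jP_{ij}(t,s)\Phi(X_j(s))+2\bigl(1-e^{-(t-s)/2}\bigr).
\end{equation}

\noindent{\bf A jointly convex Lyapunov function:}
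Let $\psi(x)=\int_0^x\tanh f(y)\,dy$. Then $0\le\psi\le|x|$, $|\psi'|\le1$ and $0\le\psi''\le f'$. For all real $u$ we have $u\tanh u\ge\frac34\min(u^2,1)$, and~\eqref{eqn:normal} gives $\min(f^2,1)\ge1-f'$. Therefore
\begin{equation}\label{eqn:psi}
\cG\psi\le\tfrac12f'-f\tanh f\le\tfrac54f'-\tfrac34 .
\end{equation}
With $\delta=1/16$, define
\[
\Psi(x,v)=v^2\bigl(1+\delta\psi(x)\bigr)+2\delta^2\cosh x,\qquad 0\le v\le1 .
\]
Its second derivative in the direction $(\xi,\zeta)$ is
\[
2(1+\delta\psi)\zeta^2+4\delta v\psi'\xi\zeta+(\delta v^2\psi''+2\delta^2\cosh x)\xi^2\ \ge\ 2\bigl(|\zeta|-\delta|\xi|\bigr)^2,
\]
so $\Psi$ is convex. Since $\delta v^2|x|\le\frac12v^2+\frac12\delta^2x^2$ and $\frac12x^2\le\cosh x$, we also have
\begin{equation}\label{eqn:Psi}
v^2\le\Psi\le\tfrac32v^2+3\delta^2\cosh x .
\end{equation}
Combining~\eqref{eqn:cosh}, \eqref{eqn:psi} and~\eqref{eqn:Psi},
\begin{align*}
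\cG\Psi&\le-2f'v^2+\delta v^2\bigl(\tfrac54f'-\tfrac34\bigr)-\delta^2\cosh x+2\delta^2\\
&\le-\tfrac34\delta v^2-\delta^2\cosh x+2\delta^2\ \le\ -\tfrac\delta2\Psi+2\delta^2 .
\end{align*}

\noindent{\bf Iteration:}
Take $T=64$, so that $\delta T/2=2$. By Lemma~\ref{lem:jensen} and~\eqref{eqn:Psi},
\[
\bbE[v_i(s+T,s)^2\,|\,\cF_s]\le e^{-2}\bigl(\tfrac32+3\delta^2\Phi_i^s\bigr)+4\delta\le0.46+0.002\,\Phi_i^s .
\]
Together with~\eqref{eqn:confine}, this verifies the hypotheses of Lemma~\ref{lem:iterate} with $\alpha=0.46$, $\eta=0.002$, $K=2$ and $\beta=0.01$. As $M\ge1$ and $(\log2)/64>1/100$, we obtain~\eqref{eqn:main}.

\smallskip
\noindent{\bf Two solutions:}
Let $u=X(s)-Y(s)$. For $z\in[0,1]$, let $J^z$ and $v^z$ belong to the solution started from $Y(s)+zu$. By convexity of $\cosh$, this solution satisfies the same initial bound. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:interp}
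|X_i(t)-Y_i(t)|^2\le\int_0^1\Bigl(\sum_jJ^z_{ij}|u_j|\Bigr)^2dz\le\int_0^1v_i^z\,\sum_jP_{ij}|u_j|^2\,dz .
\end{equation}
H\"older's inequality with exponents $3$ and $3/2$ then yields~\eqref{eqn:pair}.\qed

\smallskip
\noindent{\bf The steady state:}
By~\eqref{eqn:confine}, $\bbE\cosh X^{(s)}_j(r)\le2$ for all $r\ge s$. Apply~\eqref{eqn:pair} at time $s$ to $X^{(s)}$ and $X^{(s')}$, where $s'<s$. This shows that $X^{(s)}(t)$ is Cauchy in $L^2$ as $s\to-\infty$. The limit is a solution by continuity of the flow, and it inherits the moment bound by Fatou's lemma. For constant weights and independent noises its law is stationary. It is the only stationary law, because~\eqref{eqn:pair} merges any two deterministic initial states. For later use, note that along $X^{(s)}$ the bound~\eqref{eqn:main} with $M=2$ gives
\begin{equation}\label{eqn:mem}
\bbE\,v_i(t,r)\le2e^{-(t-r)/300},\qquad s\le r\le t .
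\end{equation}

\subsection{Sharpness: Proof of Theorem~\ref{thm:sharp}}
(a) Normalize as in~\eqref{eqn:normal}, and choose $x_0$ with $f'(x_0)+f(x_0)^2\le1.01$. Since $f$ is sigmoidal, $f'\le f'(x_0)$ on a unit interval $I$ with endpoint $x_0$. The stationary density is proportional to $\exp(-2\int_0^xf)$, and its logarithm varies on $I$ by at most
\[
2\int_I|f|\le2|f(x_0)|+f'(x_0)\le2.01 .
\]
Identify $I$ with $[0,1]$. Choose a nonzero combination $F$ of $\sin\pi y$ and $\sin2\pi y$, extended by zero, such that $\int F\,d\mu_1=0$. Then
\[
\tfrac12\int(F')^2d\mu_1\le2\pi^2e^{2.01}\int F^2d\mu_1\le150\int F^2d\mu_1,
\]
which bounds the gap. The spectral theorem and Jensen's inequality give $\int F\,S_tF\,d\mu_1\ge e^{-150t}\int F^2d\mu_1$. On the other hand, if $\bbE\,v_1(t,0)=\mathcal{O}(e^{-\rho t})$ uniformly on $I$, then $S_tF$ varies by $\mathcal{O}(e^{-\rho t})$ on $I$. Since $F$ has mean zero, the same integral is then $\mathcal{O}(e^{-\rho t})$. Hence $\rho\le150$.

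(b) For this network $\sum_jP_{ij}(t,r)^2\le1/n+e^{-2n(t-r)}$. In the formula
\[
X(t)=\int_0^tP(t,r)\bigl(\sigma\,dB(r)-f(X(r))\,dr\bigr),
\]
each coordinate of the stochastic integral has variance at most $\sigma^2(t+1)/n$. Gr\"onwall's inequality gives $\max_j\nor{X_j(r)}_2\le\sigma e^{\gamma t}\sqrt{(t+1)/n}$ for $r\le t$. By~\eqref{eqn:J},
\[
1-\bbE\,v_i(t,0)\le\int_0^t\max_j\bbE f'(X_j(r))\,dr .
\]
The right side tends to zero, because $f'$ is bounded and continuous and $f'(0)=0$.\qed

\subsection{General Circuits: Proof of Theorem~\ref{thm:general}}
A solution $\xi$ of the linearized equations satisfies, for almost every $t$,
\[
\frac{d}{dt}|\xi_i|\le-k(|X_i|)\,|\xi_i|+\sum_jW_{ij}\bigl(|\xi_j|-|\xi_i|\bigr).
\]
By comparison, $|\xi_i(t)|\le\sum_jJ_{ij}(t,s)|\xi_j(s)|$. Thus~\eqref{eqn:interp} still holds, and it remains to verify the hypotheses of Lemma~\ref{lem:iterate} for a convex $\Phi$ comparable to $e^{\theta|x|}$.

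Let $k_1=k(R+1)$, and let $x^*$ be the zero of $f_i(t,\cdot)$. Integrating the Jacobian along the segment from $x^*$ to $x$ gives $\scal{f_i(t,x)}{x-x^*}\ge k_1(|x-x^*|-1)$. Hence $\scal{f_i(t,x)}{x}\ge k_1|x|-b$, where $b=k_1(R+1)+AR$. Put
\[
\varrho(x)=\sqrt{1+|x|^2},\qquad\theta=\frac{k_1}{1+\nor{\Sigma}_F^2},\qquad\Phi=e^{\theta\varrho}.
\]
Then $\Phi$ is convex and
\[
\frac{\cG\Phi}{\Phi}\le-\theta\,\frac{k_1|x|-b}{\varrho}+\frac{\nor{\Sigma}_F^2}{2}\Bigl(\theta^2+\frac\theta\varrho\Bigr).
\]
The right side has limit at most $-\theta k_1/2$ as $|x|\to\infty$. So $\cG\Phi\le-\nu\Phi+\nu K$ with $\nu=\theta k_1/4$ and some $K\ge e^\theta$. Lemma~\ref{lem:jensen} gives
\begin{equation}\label{eqn:confine2}
\bbE[\Phi(X_i(r))\,|\,\cF_s]\le K+e^{-\nu(r-s)}\sum_jP_{ij}(r,s)\Phi(X_j(s)).
\end{equation}

Let $k_0>0$ be the minimum of $q$ on $\{\Phi\le4K\}$. For $0\le v\le1$,
\[
\cG(v^2)=-2qv^2\le-2k_0v^2+\frac{k_0}{2K}\Phi .
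\]
Apply Lemma~\ref{lem:jensen} to $\Psi=v^2$, insert~\eqref{eqn:confine2}, and use $P(t,r)P(r,s)=P(t,s)$. The result is
\[
\bbE[v_i(s+T,s)^2\,|\,\cF_s]\le e^{-2k_0T}+\frac14+\frac{k_0T}{2K}\,e^{-\min(2k_0,\nu)T}\,\Phi_i^s .
\]
For large $T$ we therefore have~\eqref{eqn:block} with $\alpha=1/3$ and with $\eta$ as small as we please. Lemma~\ref{lem:iterate} applies with $\beta=1/(6K)$.\qed

\subsection{Readout Error: Proof of Theorem~\ref{thm:error}}
Normalize as in~\eqref{eqn:normal}. For (a) and (b) it suffices to work with $X=X^{(s)}$, with lags $r\le t-s$, and then let $s\to-\infty$. We use two standard facts of Malliavin calculus~\citep[Chapters 1 and 2]{Nualart}. The derivative of $X_i(t)$ with respect to the noise of circuit $j$ at time $r$ is $D_{j,r}X_i(t)=J_{ij}(t,r)$. Also, every $G$ in the Sobolev space $\mathbb{D}^{1,2}$ satisfies $\nor{\bbE DG}^2\le\var G\le\bbE\nor{DG}^2$, where $\nor{DG}^2=\sum_j\int(D_{j,r}G)^2dr$. Thus
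\[
\int\bigl|\bbE J(t,t-r)^{\tr}a\bigr|^2dr\le V\le\int\bbE\bigl|J(t,t-r)^{\tr}a\bigr|^2dr .
\]

(a) The lower bound follows from~\eqref{eqn:sandwich}, as does $|J^{\tr}a|^2\le\cC(r)$. The vector $J^{\tr}a$ is nonnegative and its entries sum to $\scal{a}{v}\le1$, so $|J^{\tr}a|^2\le\scal{a}{v}$ as well. Now use~\eqref{eqn:mem}.

(b) The lower bound follows from (a). For the upper bound, lags $r\le1$ contribute at most $\int_0^1\cC$. For $r>1$ put $p=P(t,t-1)^{\tr}a$ and $\hat J=J(t-1,t-r)$. Then $J(t,t-r)^{\tr}a\le\hat J^{\tr}p$ entrywise. The columns of $\hat J$ sum to at most one, so the Cauchy--Schwarz inequality gives
\[
|\hat J^{\tr}p|^2\le\sum_{i,j}p_i^2\hat J_{ij}=\sum_ip_i^2\,v_i(t-1,t-r).
\]
By~\eqref{eqn:mem}, these lags contribute at most $600|p|^2=600\,\cC(1)$. Doubly stochastic matrices do not increase the Euclidean norm, so $\cC$ is nonincreasing and $\cC(1)\le\int_0^1\cC$.

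(c) If $f$ is odd, changing the sign of the noise changes the sign of $X^{(s)}$, so the mean is zero. In general let $m_j=\bbE X_j^*$. Jensen's inequality gives $\cosh m_j\le2$, and then~\eqref{eqn:riccati} gives $f(m_j)=c_jm_j$ with $c_j\ge1/2$. The means obey
\[
\dot m=-(L+\diag c)\,m-e,\qquad|e_j|=|\bbE f(X_j^*)-f(m_j)|\le\tfrac12\sup|f''|\,\var X_j^* .
\]
The homogeneous equation contracts the maximum norm at rate $1/2$, and $m$ is bounded on $(-\infty,t]$. Hence $|m_i(t)|\le2\sup_{j,\,s\le t}|e_j(s)|$.\qed

\subsection{Nonlinear Readouts: Proof of Theorem~\ref{thm:poincare}}
Again normalize as in~\eqref{eqn:normal} and work with $X=X^{(s)}$. The inequality passes to the limit $s\to-\infty$. Let $\tau_i=\int_s^tv_i(t,r)\,dr$. Since $v_i\le1$, the bound~\eqref{eqn:mem} gives $\bbE(\tau_i-y)^+\le600e^{-y/300}$ for $y\ge0$. With $\varepsilon=1/600$, it follows that
\[
\bbE e^{\varepsilon\tau_i}=1+\varepsilon\,\bbE\tau_i+\varepsilon^2\int_0^\infty e^{\varepsilon y}\,\bbE(\tau_i-y)^+dy\le3 .
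\]
The logarithmic Sobolev inequality of \citet{Gross} states that $\operatorname{Ent}(U^2)\le2\,\bbE\nor{DU}^2$ for $U\in\mathbb{D}^{1,2}$. Combining it with the entropy inequality $\bbE[ZU^2]\le\operatorname{Ent}(U^2)+\bbE U^2\log\bbE e^Z$, for $Z=\varepsilon\tau_i$, gives
\begin{equation}\label{eqn:weight}
\bbE[\tau_iU^2]\le1200\bigl(\bbE U^2+\bbE\nor{DU}^2\bigr).
\end{equation}

Expand $G=F(X(t))-\bbE F(X(t))=\sum_{m\ge1}G_m$ in Wiener chaos, and set $U_{j,r}=D_{j,r}\sum_mG_m/m$. We have $\bbE\nor{DG_m}^2=m\,\bbE G_m^2$ and $\bbE\nor{D^2G_m}^2=m(m-1)\,\bbE G_m^2$. By orthogonality of the chaoses,
\begin{equation}\label{eqn:chaos}
\bbE G^2=\bbE\sum_j\int_s^tU_{j,r}\,D_{j,r}G\,dr=\sum_j\int_s^t\bigl(\bbE U_{j,r}^2+\bbE\nor{DU_{j,r}}^2\bigr)dr .
\end{equation}
By the chain rule, the first equality reads
\[
\bbE G^2=\bbE\scal{\nabla F(X(t))}{\Gamma},\qquad\Gamma_i=\sum_j\int_s^tJ_{ij}(t,r)\,U_{j,r}\,dr .
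\]
The Cauchy--Schwarz inequality and $J\le P$ give $\Gamma_i^2\le\tau_i\sum_j\int_s^tP_{ij}(t,r)U_{j,r}^2\,dr$. Take expectations, apply~\eqref{eqn:weight}, sum over $i$, and use the second equality in~\eqref{eqn:chaos}. This yields $\bbE|\Gamma|^2\le1200\,\Pi\,\bbE G^2$. Therefore
\[
(\bbE G^2)^2\le\bbE|\nabla F(X(t))|^2\cdot1200\,\Pi\,\bbE G^2,
\]
which is the first claim.

For constant weights and $F\in C^1$ with bounded gradient, $\mathbf{S}_tF$ is in the same class. The Clark--Ocone formula and stationarity give
\[
\var_\mu F-\var_\mu(\mathbf{S}_tF)=\int_0^t\!\!\int|\nabla\mathbf{S}_rF|^2d\mu\,dr .
\]
The first claim, with $\Pi=1$, now gives the exponential decay. It extends to $L^2(\mu)$ by density.\qed

\subsection{Comparison with an Isolated Circuit: Proof of Theorem~\ref{thm:dom}}
By monotone approximation we may assume that $\phi$ is Lipschitz. Divide $[s,t]$ into $N$ steps of length $h\le1/\gamma$, and put $g(x)=x-hf(x)$. This function is odd and nondecreasing, and it is convex on $[0,\infty)$. Hence $|g|$ is convex on $\bbR$. Gaussian smoothing preserves even convex functions, and such functions are nondecreasing on $[0,\infty)$. It follows that
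\[
S^h\phi(x)=\bbE\,\phi\bigl(g(x)+\sigma\sqrt h\,Z\bigr),\qquad Z\sim N(0,1),
\]
is even and convex whenever $\phi$ is.

Consider the scheme $\hat X^{l+1}=P(t_{l+1},t_l)\bigl(g(\hat X^l)+\sigma\Delta B^l\bigr)$ with $\hat X^0=x$, where $g$ acts elementwise. Jensen's inequality gives
\[
\bbE[\phi(\hat X_i^{l+1})\,|\,\cF_{t_l}]\le\sum_jP_{ij}(t_{l+1},t_l)\,S^h\phi(\hat X_j^l).
\]
By induction, $\bbE\,\phi(\hat X_i^N)\le\sum_jP_{ij}(t,s)(S^h)^N\phi(x_j)$. The two sides are computed from Euler schemes for the network and for an isolated circuit. Both schemes converge in $L^2$ as $h\to0$, because the drifts are Lipschitz. This proves the first inequality. For the second, take $x=0$ and let $s\to-\infty$.\qed

\begin{thebibliography}{99}\small
\bibitem[Barthe and Klartag(2019)]{BK} Barthe, F. and Klartag, B. (2019). Spectral gaps, symmetries and log-concave perturbations. arXiv:1907.01823.
\bibitem[Bizeul et~al.(2026)]{BKL} Bizeul, P., Klartag, B., and Lehec, J. (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
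\bibitem[Boffi and Slotine(2020)]{Boffi} Boffi, N.~M. and Slotine, J.-J. (2020). A continuous-time analysis of distributed stochastic gradient. {\em Neural Computation}, 32.
\bibitem[Bolley et~al.(2013)]{Bolley} Bolley, F., Gentil, I., and Guillin, A. (2013). Uniform convergence to equilibrium for granular media. {\em Arch. Ration. Mech. Anal.}, 208.
\bibitem[Bouvrie and Slotine(2010)]{BS} Bouvrie, J. and Slotine, J.-J. (2010). Synchronization and redundancy: Implications for robustness of neural learning and decision making. arXiv:1010.4517.
\bibitem[Centorrino et~al.(2024)]{Centorrino} Centorrino, V., Davydov, A., Gokhale, A., Russo, G., and Bullo, F. (2024). On weakly contracting dynamics for convex optimization. {\em IEEE Control Systems Letters}, 8.
\bibitem[Dario(2024)]{Dario} Dario, P. (2024). Upper bounds on the fluctuations for a class of degenerate convex $\nabla\phi$-interface models. {\em ALEA}, 21.
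\bibitem[Eberle(2016)]{Eberle} Eberle, A. (2016). Reflection couplings and contraction rates for diffusions. {\em Probab. Theory Related Fields}, 166.
\bibitem[Eskenazis et~al.(2018)]{ENT} Eskenazis, A., Nayar, P., and Tkocz, T. (2018). Gaussian mixtures: Entropy and geometric inequalities. {\em Ann. Probab.}, 46.
\bibitem[Faisal et~al.(2008)]{Faisal} Faisal, A., Selen, L., and Wolpert, D. (2008). Noise in the nervous system. {\em Nat. Rev. Neurosci.}, 9.
\bibitem[Gross(1975)]{Gross} Gross, L. (1975). Logarithmic Sobolev inequalities. {\em Amer. J. Math.}, 97.
\bibitem[Hairer and Mattingly(2011)]{HM} Hairer, M. and Mattingly, J. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In {\em Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser.
\bibitem[Helffer and Sj\"ostrand(1994)]{HS} Helffer, B. and Sj\"ostrand, J. (1994). On the correlation for Kac-like models in the convex case. {\em J. Stat. Phys.}, 74.
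\bibitem[Lohmiller and Slotine(1998)]{Lohmiller} Lohmiller, W. and Slotine, J.-J. (1998). On contraction analysis for non-linear systems. {\em Automatica}, 34.
\bibitem[Masuda et~al.(2010)]{Masuda} Masuda, N., Kawamura, Y., and Kori, H. (2010). Collective fluctuations in networks of noisy components. {\em New J. Phys.}, 12.
\bibitem[Nualart(2006)]{Nualart} Nualart, D. (2006). {\em The Malliavin Calculus and Related Topics}. Springer, 2nd edition.
\bibitem[Ohta(2016)]{Ohta} Ohta, S. (2016). $(K,N)$-convexity and the curvature-dimension condition for negative $N$. {\em J. Geom. Anal.}, 26.
\bibitem[Pag\`es(2016)]{Pages} Pag\`es, G. (2016). Convex order for path-dependent derivatives: A dynamic programming approach. In {\em S\'eminaire de Probabilit\'es XLVIII}. Springer.
\bibitem[Pham et~al.(2009)]{Pham} Pham, Q.-C., Tabareau, N., and Slotine, J.-J. (2009). A contraction theory approach to stochastic incremental stability. {\em IEEE Trans. Automat. Control}, 54.
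\bibitem[Tabareau et~al.(2010)]{Tabareau} Tabareau, N., Slotine, J.-J., and Pham, Q.-C. (2010). How synchronization protects from noise. {\em PLoS Comput. Biol.}, 6.
\bibitem[Vogels et~al.(2022)]{Vogels} Vogels, T., Hendrikx, H., and Jaggi, M. (2022). Beyond spectral gap: The role of the topology in decentralized learning. In {\em Advances in Neural Information Processing Systems 35}.
\bibitem[Wong(1964)]{Wong} Wong, E. (1964). The construction of a class of stationary Markoff processes. {\em Proc. Sympos. Appl. Math.}, 16.
\bibitem[Young et~al.(2010)]{Young} Young, G.~F., Scardovi, L., and Leonard, N.~E. (2010). Robustness of noisy consensus dynamics with directed communication. In {\em Proc. American Control Conference}.
\end{thebibliography}

\end{document}
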